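# How Fast Can Payments Vanish in Strategy-proof Budgeting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeting model of Wagner and Meir, $n$ agents choose a common tax and its allocation among public goods, and side payments align their incentives. VCG payments in this model are $O(1/n)$ each, but their sum does not vanish. We ask how small the payments of any anonymous, unanimous and strategy-proof mechanism can be. We consider two or more goods, no external budget, and analytic utilities that are more concave in goods than in money. When types lie in a sufficiently small ball, a mechanism built from harmonically weighted referenda makes the absolute payments of the entire population sum to $O(1/\log n)$. For square-root utilities with a power disutility of money, this holds on every compact set of positive types. Our second main result is a matching lower bound. Unless all goods have logarithmic utility, payments of at most $\pi$ each and $\tau$ in total require $\sum_{k\le n}\min\{\pi,\tau/k\}=\Omega(1)$ on every open set of types. We prove this for power and logarithmic utilities, and for general analytic utilities under a condition on their behavior at zero. If all goods are logarithmic, no payments are needed.

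## 1 Introduction

A community of $n$ agents has to fund $m$ public goods. It chooses a per-capita spending $X_j$ on each good $j$, and every agent pays the tax $t=\sum_jX_j$. Preferences are private. To make truthful reporting a dominant strategy, a mechanism may also charge agent $i$ a side payment $P_i$, positive or negative, that funds nothing. We are interested in the worst-case size of the largest payment, $\max_i|P_i|$, and of the total payment, $\sum_i|P_i|$. Table 1 summarizes what can be achieved.

| | Largest payment | Total payment |
|---|---|---|
| Normalized VCG | $\Theta(1/n)$ | $\Theta(1)$ |
| Harmonic referenda | $O(1/\log n)$ | $O(1/\log n)$ |
| Every anonymous, unanimous, strategy-proof mechanism | $\Omega(1/n)$ | $\Omega(1/\log n)$ |

*Table 1. Worst-case payments on a sufficiently small ball of types, under Assumptions 1 and 2, when some good is not logarithmic.*

### 1.1 Motivation and Main Results

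Wagner and Meir [19] proposed this model for Participatory Budgeting. Since charging citizens for their votes is hard to justify, they proved that VCG-like payments become negligible in large populations. At a regular optimum each payment is $O(1/n)$, so the total stays bounded.

Their analysis concerns one mechanism. It does not say how much money the budgeting problem itself requires. A designer who dislikes payments may give up welfare maximization and insist only on treating agents alike and respecting a unanimous vote. Can she then drop the payments? If not, can she make their total vanish?

**Contribution and paper structure.** For a bound $\pi$ on each payment and a bound $\tau$ on the total, put
$$\Sigma_n(\pi,\tau):=\sum_{k=1}^n\min\{\pi,\tau/k\}.$$
Section 2 gives the model and our two assumptions. Section 3 shows that payments can be dropped if all goods are logarithmic, as they are in the running example of [19].

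In Section 4 we construct a mechanism that respects both bounds whenever $\Sigma_n(\pi,\tau)$ exceeds a constant. It works on a small ball around any type, and on every compact set of positive types in a square-root instance. Its total payment can thus tend to zero, so a large city can decide with less money changing hands than a small town.

Section 5 proves the converse. Under both assumptions, if even one good is not logarithmic, then $\Sigma_n(\pi,\tau)$ must exceed a positive constant on any open set of types. This requires no welfare guarantee and no continuity of the mechanism. Where both results apply, they determine the whole trade-off between $\pi$ and $\tau$ up to a constant factor. The hard step, an impossibility theorem for two agents without payments, is proved in the appendices.

### 1.2 Further related literature

**The size of VCG payments.** Green, Kohlberg and Laffont [10] studied the expected revenue of the pivotal mechanism [8] in large populations. Redistribution mechanisms [1, 6] reduce the surplus by rebates that do not depend on the recipient's report, a device we also use. Guo [11] gives asymptotically optimal redistribution for a binary public project, and Nath and Sandholm [17] trade efficiency against budget balance. Those works on redistribution concern the net surplus, in which charges and rebates cancel. We bound absolute payments, over all anonymous and unanimous decision rules. Welfare maximization cannot make their total vanish (Proposition 5.5).

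**Mechanisms without payments.** Medians are strategy-proof for single-peaked and for separable preferences [16, 4]. Euclidean preferences are treated in [13, 18] and, in every dimension, by Jia [12]. Zhou's impossibility theorem [20] requires a rich domain, whereas here an agent's peak determines her entire preference. The closest impossibility result is that of Chen and Wang [7], who prove dictatorship for linear preferences on the boundary of a compact strictly convex body. They use the full sphere of types, including opposite ones. Our types lie in an arbitrarily small open set. Strict convexity alone then implies no impossibility, as the logarithmic case shows.

**Techniques.** Option sets and the merging of agents into blocs are standard [2]. Jia [12] also passes chains of incentive constraints to a large-population limit. Our Fourier representation by hinge functions follows Barron [3] and Breiman [5], and averaging order statistics over directions is familiar from the projection median [9]. The quantity that we force to vanish in Appendix A is, up to sign, a Ma–Trudinger–Wang curvature [14].

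## 2 Model and Preliminaries

There are $n\ge2$ agents and $m\ge2$ goods. We use the per-capita model of [19] with no external budget. A *budget decision* is a vector $X\in\mathbb R_+^m$, with tax $t=\sum_jX_j$.

### 2.1 Preferences

An agent of *type* $\beta\in\Omega:=\mathbb R_{++}^m$ who pays $P$ on top of the tax has utility
$$\sum_j\beta_j\theta_j(X_j)-f(t+P).$$
Her *valuation* $v_\beta(X)$ is this expression at $P=0$. Decisions with valuation $-\infty$ are excluded. In the notation of [19], $\beta_j=\alpha_j/\alpha_f$, a rescaling that does not change preferences. Let
$$R_j(x):=-\frac{x\theta_j''(x)}{\theta_j'(x)},\qquad R_f(x):=-\frac{xf''(x)}{f'(x)}\qquad(x>0).$$

**Assumption 1.** On $(0,\infty)$, the functions $\theta_j$ and $f$ are real-analytic with positive derivatives, $R_f>0$, and $\sup R_f<\inf R_j$ for every $j$. Moreover, $f$ is an increasing bijection of $\mathbb R$ with a locally Lipschitz inverse.

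Thus the disutility of paying is concave, as in [19], and goods saturate faster than money. Assumption 1 is in force throughout. The next one is needed only for the lower bound.

**Assumption 2.** One of the following holds.

- **(A)** Each $\theta_j$ either equals $\ln$, or satisfies $\lim_{x\to0}R_j(x)=1/r_j$ for a non-integer $r_j>1$.
- **(B)** For $x>0$, $\theta_j'(x)=x^{-1/r_j}$ and $f'(x)=x^{-1/r_0}$, where $1\le r_j<r_0$ for every good $j$.

Case (A) places no further restriction on $f$. Case (B) allows any mixture of logarithms and positive powers that are more concave than a power function $f$.

**Example 2.1 (Running example).** Let $\theta_j(x)=2\sqrt x$ for all $j$, and $f(x)=\operatorname{sgn}(x)|x|^q/q$ with $1/2<q<1$. This is case (B) with $r_j=2$.

### 2.2 Optimal decisions

Let $h_j$ be the inverse of $1/\theta_j'$, which is an increasing bijection of $(0,\infty)$. Put $y=y(t):=1/f'(t)$. The first-order conditions for type $\beta$ are
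$$X_j=h_j(\beta_jy),\qquad \sum_jh_j(\beta_jy(t))=t.\tag{1}$$
The elasticity of the sum with respect to $t$ is at most $\max_j(\sup R_f/\inf R_j)<1$. Hence (1) has a unique positive root $t$, and the root is simple. The best valuation attainable with a given tax increases before this root and decreases after it.

So $\beta$ has a unique optimal decision $g(\beta)$. The map $g$ is an analytic diffeomorphism of $\Omega$ onto the positive decisions, with inverse $\beta_j=f'(t)/\theta_j'(X_j)$. **We identify a positive decision with the type that prefers it**, and write $v_a(c)$ for $v_a(g(c))$. Define
$$z(c):=\big(\theta_j(g_j(c))\big)_j,\qquad W(c):=v_c(c),\qquad D(a,c):=W(a)-v_a(c).$$
The function $W$ is convex, being a maximum of affine functions, and $\nabla W=z$. Since $z$ is a diffeomorphism onto an open set, $H:=\nabla^2W$ is positive definite. Write $\langle u,w\rangle_c:=u^\top H(c)w$. We have
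$$\nabla_cv_a(c)=H(c)(a-c).\tag{2}$$
Therefore the loss $D(a,\cdot)$ increases along rays from $a$. On a compact convex subset of $\Omega$, $D(a,c)$ lies between two positive multiples of $|a-c|^2$.

Finally, differentiating $\beta_j=f'(t)/\theta'_j(X_j)$ and using $dX_j=\beta_jy\,dz_j$ gives
$$Q(\beta,\xi):=\xi^\top H(\beta)^{-1}\xi=\sum_j\frac{yR_j(X_j)\beta_j^2}{X_j}\,\xi_j^2-\frac{yR_f(t)}{t}(\xi\cdot\beta)^2.\tag{3}$$

## 3 Mechanisms

**Definition 3.1.** A *mechanism* on an open set $T\subseteq\Omega$ maps each profile in $T^n$ to a decision and payments $P_1,\dots,P_n$. It is *admissible* if it is:

- *strategy-proof*: truthful reporting is a dominant strategy;
- *anonymous*: permuting the reports preserves the decision and permutes the payments;
- *unanimous*: if everyone reports $c$, the decision is $c$.

It is *$(\pi,\tau)$-bounded*, for $\pi,\tau>0$, if $\max_i|P_i|\le\pi$ and $\sum_i|P_i|\le\tau$ at every profile.

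**Normalized VCG.** The mechanism of [19], applied to our normalized types, chooses the mean type $\bar\beta$ and sets
$$f(t+P_i)=f(t)+(n-1)D(\bar\beta_{-i},\bar\beta),$$
where $\bar\beta_{-i}$ is the mean of the other reports. Up to a term she cannot affect, an agent's utility is her own valuation plus the reported valuations of the others. So the mechanism is admissible. If $T$ has compact closure in $\Omega$, then $|\bar\beta-\bar\beta_{-i}|=O(1/n)$, and hence $P_i=O(1/n)$. The normalization matters: the payment in [19] divides by the reported $\alpha_f$, whereas its incentive proof needs the true one.

**Logarithmic goods.** In one case medians suffice.

**Proposition 3.2.** *If $\theta_j=\ln$ for all $j$, there is an admissible mechanism on $\Omega$ with zero payments.*

*Proof.* Describe a decision by $t$ and the ratios $\sigma_j=X_j/(X_j+\dots+X_m)\in(0,1)$, for $j<m$. These vary independently, and
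$$v_\beta=\sum_{j<m}\Big[\beta_j\ln\sigma_j+\sum_{k>j}\beta_k\ln(1-\sigma_j)\Big]+\Big[\sum_j\beta_j\ln t-f(t)\Big].$$
Each bracket is single-peaked in its own variable. Take the lower median of the agents' peaks in each variable. No misreport improves any bracket. ∎

## 4 Vanishing Total Payments

### 4.1 Definition of the mechanism

Think of $(\omega,s)\in S^{m-1}\times\mathbb R$ as a referendum on adding $\omega$ to the vector $z$ at a disutility of $s$. Type $\beta$ is in favor when $\omega\cdot\beta>s$.

**Definition 4.1.** A *representation by referenda* on $T$ consists of $(z_0,s_0)\in\mathbb R^m\times\mathbb R$ and a finite, positive, compactly supported measure $\mu$ on referenda such that
$$W(\beta)=z_0\cdot\beta-s_0+\int(\omega\cdot\beta-s)_+\,d\mu\qquad\forall\beta\in T.$$

Let $N(\omega,s)$ be the number of reports in favor of $(\omega,s)$. Given weights $\lambda_1,\dots,\lambda_n\ge0$ that sum to $1$, let $\Lambda(N)=\sum_{k\le N}\lambda_k$ and
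$$(Z,Y):=(z_0,s_0)+\int(\omega,s)\,\Lambda(N(\omega,s))\,d\mu.$$
Call the representation *feasible* if $Z$ stays in one compact set $\mathcal Z\subset z(\Omega)$ for all populations, weights and profiles.

For $Z\in\mathcal Z$, let $\hat f(Z)$ be the value of $f(t)$ at the decision $z^{-1}(Z)$. This function is Lipschitz, and we fix a Lipschitz extension of it to $\mathbb R^m$. Put $\Gamma:=Y-\hat f(Z)$. Let $\Gamma_{-i}$ be the same quantity, with the same $\Lambda$, when agent $i$ is not counted in $N$.

**Definition 4.2 (Harmonic referenda).** Given a feasible representation and bounds $\pi,\tau$, take
$$\lambda_k=\frac{\min\{\pi,\tau/k\}}{\Sigma_n(\pi,\tau)}.$$
Choose the decision $z^{-1}(Z)$, and define the payments by
$$f(t+P_i)=f(t)+\Gamma-\Gamma_{-i}.$$

### 4.2 Incentive compatibility and payments

**Lemma 4.3.** *The mechanism is admissible. It is $(\pi,\tau)$-bounded whenever $\Sigma_n(\pi,\tau)\ge\kappa_1$, where $\kappa_1$ does not depend on $n$, $\pi$ or $\tau$.*

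*Proof.* Anonymity is clear. If everyone reports $c$, then $Z$ is a subgradient of $W$ at $c$, so $Z=z(c)$. Since $f(t+P_i)=Y-\Gamma_{-i}$, agent $i$ with true type $\beta$ has utility
$$\beta\cdot z_0-s_0+\Gamma_{-i}+\int(\omega\cdot\beta-s)\,\Lambda(N)\,d\mu.$$
She cannot affect $\Gamma_{-i}$. As $\Lambda$ is increasing, a truthful report maximizes the integrand at every referendum.

Removing her vote changes $\Lambda(N)$ by $\lambda_N$ on the set $A_i$ of referenda she supports. Hence $|\Gamma-\Gamma_{-i}|=O(\int_{A_i}\lambda_N\,d\mu)$. This is uniformly bounded, as is $f(t)$, and $f^{-1}$ is locally Lipschitz. So for a constant $\kappa$,
$$|P_i|\le\kappa\int_{A_i}\lambda_N\,d\mu\le\frac{\kappa\|\mu\|\,\pi}{\Sigma_n(\pi,\tau)},\qquad
\sum_i|P_i|\le\kappa\int_{N\ge1}N\lambda_N\,d\mu\le\frac{\kappa\|\mu\|\,\tau}{\Sigma_n(\pi,\tau)}.$$
Take $\kappa_1=\kappa\|\mu\|$, where $\|\mu\|$ is the total mass. ∎

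**Lemma 4.4.** *For every $c\in\Omega$, all sufficiently small balls centered at $c$ have a feasible representation.*

*Proof.* Write
$$W_\rho(x):=\frac{W(c+\rho x)-W(c)-\rho z(c)\cdot x}{\rho^2}=\tfrac12x^\top H(c)x+\mathcal E_\rho(x).$$
As $\rho\to0$, the remainder $\mathcal E_\rho$ and all its derivatives tend to zero uniformly on $|x|\le2$. Multiply it by a fixed smooth cutoff and apply Fourier inversion. On $|x|\le1$ this gives
$$\mathcal E_\rho(x)=\int A(\zeta)\cos(\zeta\cdot x+\vartheta(\zeta))\,d\zeta,\qquad A\ge0,\qquad \int A(\zeta)(1+|\zeta|^2)\,d\zeta\to0.$$
Consequently,
$$W_\rho(x)=\int A(\zeta)\Big[\cos(\zeta\cdot x+\vartheta(\zeta))+\tfrac12(\zeta\cdot x)^2\Big]d\zeta+\tfrac12x^\top\Big(H(c)-\int A(\zeta)\zeta\zeta^\top d\zeta\Big)x.$$
The bracket is a convex function of $\zeta\cdot x$. For small $\rho$ the last matrix is positive definite, so its form is a sum of squares of linear forms.

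On $[-1,1]$, a smooth convex function $\psi(\sigma)$ equals an affine function plus $\int_{-1}^1(\sigma-s)_+\psi''(s)\,ds$. Thus $W_\rho$ has a representation of mass $O(1)$ on the unit ball. Rescaling gives one for $W$, of mass $O(\rho)$, on the ball of radius $\rho$ around $c$. Every value of $Z$ is then within $O(\rho)$ of $z(c)$, which proves feasibility for small $\rho$. ∎

The two lemmas give our first main result.

**Theorem 4.5.** *Suppose Assumption 1 holds. Every type is the center of an open ball $T$ with the following property. There is a constant $\kappa_1$ such that, for all $n,\pi,\tau$ with $\Sigma_n(\pi,\tau)\ge\kappa_1$, an admissible $(\pi,\tau)$-bounded mechanism on $T$ exists.*

**Example 4.6 (Running example, cont.).** Here the conclusion holds on every open $T$ with compact closure in $\Omega$. Indeed, $W$ is a positive multiple of $|\beta|^\gamma$ with $\gamma=2q/(2q-1)>2$, and hence of $\int_{S^{m-1}}(\omega\cdot\beta)_+^\gamma d\omega$. So we may take $(z_0,s_0)=0$ and $d\mu$ proportional to $s^{\gamma-2}ds\,d\omega$ on $0\le s\le\sup_T|\beta|$. Then $Z$ is a fixed positive multiple of
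$$\sum_k\lambda_k\int\omega\,\sigma_k(\omega)_+^{\gamma-1}\,d\omega,$$
where $\sigma_k(\omega)$ is the $k$-th largest value of $\omega\cdot\beta$ among the reports.

This is bounded. Let $\delta>0$ be a lower bound on all coordinates of types in $T$. Reversing the sign of a coordinate $\omega_j>0$ lowers $\sigma_k(\omega)$ by at least $2\delta\omega_j$. So each such pair of directions contributes a nonnegative amount to coordinate $j$ of the integral, and at least $\omega_j(\delta\omega_j)^{\gamma-1}$ when $\omega$ is positive. Hence $Z_j$ is bounded away from zero, and the representation is feasible.

## 5 A Matching Lower Bound

We show that mechanisms with $\Sigma_n(\pi,\tau)\to0$ would yield an anonymous rule with no payments at all.

### 5.1 Rules without payments

Let $B$ be an open ball inside a compact ball $B_1\subset\Omega$. A *binary rule* is a map $F:B\times B\to B_1$ that is strategy-proof without payments and satisfies $F(c,c)=c$. It is *symmetric* if $F(a,b)=F(b,a)$. The proofs of the next two statements are in the appendices.

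**Lemma 5.1.** *Let $F$ be a binary rule such that $F(c,e)=e$ implies $F(e,c)=e$. Then there are $b\in B$ and an open ball $B''\subseteq B$ with $F(c,b)=c$ for all $c\in B''$.*

**Proposition 5.2.** *If Assumptions 1 and 2 hold and some $\theta_j$ is not logarithmic, there is no symmetric binary rule on any ball.*

### 5.2 Bounding payments from below

**Theorem 5.3.** *Suppose Assumptions 1 and 2 hold and some $\theta_j$ is not logarithmic. For every nonempty open $T\subseteq\Omega$ there is $\kappa_0>0$ such that every admissible $(\pi,\tau)$-bounded mechanism on $T$, for any $n\ge2$, satisfies*
$$\Sigma_n(\pi,\tau)\ge\kappa_0.$$

*Proof.* Fix a compact ball $B_1\subset T$ with center $c_0$. By (2), there is $\delta>0$ such that $D(a,e)\ge\delta$ whenever $a$ is in the concentric ball of half the radius and the decision $e$ is outside $B_1$. By continuity this includes decisions with a zero coordinate. Consider a mechanism for which $\epsilon:=\Sigma_n(\pi,\tau)$ is small.

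*Moving a group.* Let $\ell$ agents with a common report switch, one at a time, to a report $a$ in the half ball. Let $e$ and $e'$ be the first and last decisions. We claim that
$$D(a,e)\le\delta/2\quad\Longrightarrow\quad D(a,e')\le D(a,e)+O(\epsilon),\tag{4}$$
with a constant independent of the mechanism and of $n$.

By anonymity, agents with equal reports make equal payments. So the absolute payment of the $k$-th agent to switch is at most $\min\{\pi,\tau/(\ell-k+1)\}$ just before her switch, and at most $\min\{\pi,\tau/k\}$ just after it. These bounds add up to at most $2\epsilon$.

Apply her incentive constraint with true type $a$. Her switch raises $D(a,\cdot)$ by at most the sum of the two corresponding values of $|f(t+P)-f(t)|$. Since $|P|\le\epsilon$ and $f$ is uniformly continuous on $[-1,\infty)$, this sum is below $\delta/4$ for small $\epsilon$. At decisions in $B_1$, each value is also $O(|P|)$. Thus, while decisions stay in $B_1$, the loss is at most $\delta/2+O(\epsilon)$, and one more switch keeps it below $\delta$. By induction all the decisions lie in $B_1$, and (4) follows.

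*Passing to a limit.* Divide the agents into two blocs of size $\lfloor n/2\rfloor$ and a third bloc of size $0$ or $1$. Let the blocs report $a_1,a_2,b$ in the open ball $B$ of radius $\rho$ around $c_0$. This profile arises from a unanimous one by two group switches. By (4), its decision is within $O(\rho+\sqrt\epsilon)$ of $c_0$. Fix $\rho$ small. Then, for all small $\epsilon$, the hypothesis of (4) holds at every such profile and for every $a\in B$.

Suppose there is a sequence of mechanisms with $\epsilon\to0$. We may assume that the parity of $n$ is constant. By Tychonoff's theorem, their decisions on bloc profiles have a pointwise cluster point $\Phi:B^3\to B_1$. It is unanimous and symmetric in its first two arguments. By (4), it is strategy-proof without payments.

Put $F(a,b):=\Phi(a,a,b)$. Switching the first two arguments in turn shows that $F$ is a binary rule. It also satisfies the hypothesis of Lemma 5.1:

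- For even $n$, we have $F(e,c)=e$ by unanimity.
- For odd $n$, start with $n-1$ reports $c$ and one report $e$, and let $n-2$ agents switch to $e$. By (4) and anonymity, $D(e,F(e,c))\le D(e,F(c,e))$.

Take $b$ and $B''$ from that lemma. Then $\Phi(\cdot,\cdot,b)$ is a symmetric binary rule on $B''$, contradicting Proposition 5.2. ∎

**Corollary 5.4.** *Under the hypotheses of Theorem 5.3, let $T$ have compact closure in $\Omega$. Among admissible mechanisms on $T$:*

1. *The optimal worst-case largest payment is $\Theta(1/n)$.*
2. *If $T$ is a ball as in Theorem 4.5, or the instance is Example 2.1, the optimal worst-case total payment is $\Theta(1/\log n)$.*
3. *A $(\pi,\tau)$-bounded mechanism with $\tau<\kappa_0$ has $\pi\ge\frac\tau n\exp(\kappa_0/\tau-1)$.*

*Proof.* The lower bounds in (1) and (2) follow from $\Sigma_n\le n\pi$ and $\Sigma_n\le\tau\sum_{k\le n}1/k$. The upper bounds come from normalized VCG and from harmonic referenda with $\pi=\tau$. For (3), use
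$$\Sigma_n(\pi,\tau)\le\int_0^n\min\{\pi,\tau/x\}\,dx\le\tau\big(1+\max\{0,\ln(n\pi/\tau)\}\big).\qquad∎$$

In particular, the total cannot vanish while individual payments remain $O(1/n)$. A vanishing total is also incompatible with maximizing the sum of valuations, even asymptotically.

**Proposition 5.5.** *If the decisions of a sequence of admissible mechanisms on a nonempty open set differ from $\bar\beta$ by a uniform $o(1)$ as $n\to\infty$, their worst-case total payments $\tau_n$ do not tend to zero.*

*Proof.* Suppose $\tau_n\to0$. Take $u\ne0$ with $c-3u$, $c$ and $c+u$ in the type set. Let these be reported by a quarter, a quarter and a half of the agents, up to rounding. Now let a quarter of the agents switch from $c+u$ to $c$. Each shares her report with $\Omega(n)$ agents before and after switching, so her payments are $O(\tau_n/n)$. Summing their incentive constraints gives
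$$D(c,c-u/2)\le D(c,c-u/4)+O(\tau_n)+o(1),$$
which contradicts (2). ∎

## 6 Concluding Remarks

Under Assumptions 1 and 2, anonymous and unanimous budgeting is strategy-proof without payments exactly when all goods are logarithmic. Otherwise, the rate $1/n$ obtained by Wagner and Meir is optimal even if welfare is ignored. The total payment can nevertheless vanish on small balls of types, at the optimal rate $1/\log n$, if individual payments are allowed to decay more slowly.

**Future Directions.** We have not shown that the total can vanish on large sets of types for general utilities. A feasible representation by referenda is sufficient, and we do not know whether it is necessary. The lower bound also remains open outside Assumption 2, and with an external budget, where the tax may be negative.

## Appendix A. The Geometry of Binary Rules

This appendix does not use Assumption 2. For a binary rule $F$, define the option sets
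$$O_1(b):=\{e\in B:F(e,b)=e\},\qquad O_2(a):=\{e\in B:F(a,e)=e\}.$$
If $F(a,b)=e\in B$, then $e\in O_1(b)\cap O_2(a)$, since an agent who can obtain her peak obtains it truthfully. Lemmas A.1 and A.2 also hold with the agents exchanged.

**Lemma A.1.** *If $e\in O_2(a)$, then $O_2(a)$ contains the segment $[e,a]$ and the set $O_2(e)$.*

*Proof.* Consider a segment $b_s=e+sp$ in $B$, $0\le s\le1$. Put $e_s=F(a,b_s)$ and $\varphi(s)=D(b_s,e_s)\ge0$. Since $v_{b_s}(e_s)=\max_bv_{b_s}(F(a,b))$ is a maximum of affine functions of $s$ with bounded slopes, $\varphi$ is Lipschitz. Its derivative is $p\cdot(z(b_s)-z(e_s))$ almost everywhere. So for almost every $s$ and all $\sigma\in[0,1]$,
$$v_{b_\sigma}(b_s)-v_{b_\sigma}(e_s)=\varphi(s)+(\sigma-s)\varphi'(s).\tag{5}$$
Also $\varphi(s)\le D(b_s,e)=O(s^2)$.

First take $b_1=a$. Agent 1 of type $a$ could obtain $b_s$ by reporting it. By (5) with $\sigma=1$, we get $\varphi+(1-s)\varphi'\le0$. Hence $\varphi\equiv0$, and the segment lies in $O_2(a)$.

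Next take $b_1\in O_2(e)$. By the first part, $F(e,b_s)=b_s$. Agent 1 of type $e$ could obtain $e_s$ by reporting $a$. By (5) with $\sigma=0$, we get $\varphi-s\varphi'\ge0$. So $\varphi(s)/s$ is nonincreasing. It tends to $0$ as $s\to0$, and again $\varphi\equiv0$. ∎

Let $C_i(c)$ be the closed convex cone generated by $c-O_i(c)$. By Lemma A.1, the options in any neighborhood of $c$ suffice to generate it. Its dual cone is
$$K_i(c):=C_i(c)^*=\{u:\langle u,w\rangle_c\ge0\ \ \forall w\in C_i(c)\}.$$

**Lemma A.2.**

*(a) If $F(c+u,c)=c$, then $u\in K_1(c)$. The converse holds for $|u|\le r$, where $r>0$ is uniform for $c$ in a compact subset of $B$.*

*(b) $C_2(c)\subseteq K_1(c)$.*

*(c) For each $u$, the set $\{c:u\in K_2(c)\}$ is closed in $B$.*

*Proof.* (a) If $F(c+u,c)=c$ and $e\in O_1(c)$, then $c$ maximizes $v_{c+u}$ on $[c,e]\subseteq O_1(c)$. By (2), $\langle u,e-c\rangle_c\le0$.

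Conversely, let $u\in K_1(c)$ be small and put $e=F(c+u,c)$. Since $D(c+u,e)\le D(c+u,c)$, we have $|e-c|=O(|u|)$. So $e\in B$, and $e\in O_1(c)$. Then
$$D(c,e)\le u\cdot(z(e)-z(c))=\langle u,e-c\rangle_c+O(|u||e-c|^2)\le O(|u||e-c|^2).$$
For small $|u|$ this forces $e=c$.

(b) Let $e\in O_2(c)$ be close to $c$. By (a) at the point $e$, we have $c-e\in K_1(e)$, and therefore
$$F(2c-e,e)=e.\tag{6}$$
Lemma A.1 now gives $c\in O_2(2c-e)$. By (a), $c-e\in K_1(c)$.

(c) Let $c_\nu\to c$ with $u\in K_2(c_\nu)$. Take $e\in O_2(c)$ close to $c$, and put $e_\nu=F(c_\nu,e)$. By (6), type $2c-e$ weakly prefers $e$ to $e_\nu$. Since $v_c=\frac12(v_e+v_{2c-e})$,
$$v_c(e)-v_c(e_\nu)\ge\tfrac12D(e,e_\nu).$$
Type $c_\nu$ weakly prefers $e_\nu$ to $e$, so the left side is at most $O(|c_\nu-c|)$. Hence $e_\nu\to e$. Eventually $e_\nu\in O_2(c_\nu)$, so $\langle u,c_\nu-e_\nu\rangle_{c_\nu}\ge0$. In the limit, $\langle u,c-e\rangle_c\ge0$. ∎

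**Lemma A.3.** *If $O_2(c)\subseteq O_1(c)$ for all $c$, there are open balls $B'\subseteq B$ and $U\subseteq\mathbb R^m$ with $U\subseteq K_2(c)$ for every $c\in B'$.*

*Proof.* By Lemma A.2(b), $C_2(c)\subseteq C_1(c)\subseteq C_2(c)^*$. So $C_2(c)$ contains no line, and its dual $K_2(c)$ has an interior point. Thus the sets $\{c:U\subseteq K_2(c)\}$, for rational balls $U$, cover $B$. They are closed by Lemma A.2(c). By Baire's theorem, one of them contains a ball. ∎

*Proof of Lemma 5.1.* The hypothesis says that $O_2(c)\subseteq O_1(c)$. Take $c_0\in B'$ and $u_0\in U$ from Lemma A.3, and let $b=c_0+\lambda u_0$ with $\lambda>0$ small. For all $c$ near $c_0$, the vector $b-c$ is small and lies in $\lambda U\subseteq K_2(c)$. By Lemma A.2(a), $F(c,b)=c$. ∎

From now on $F$ is symmetric, and we omit the agents' indices. Call $(c,u,w)$ a *null triple* if $u,w\in C(c)$ and $\langle u,w\rangle_c=0$. We use Moreau's decomposition [15]: for a closed convex cone $C$ in a Euclidean space, every vector is $u-w$ with $u\in C$, $w\in C^*$ and $u\perp w$.

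**Lemma A.4.** *There is an open ball $B'\subseteq B$ on which $C(c)=K(c)$, with the following property. For every null triple $(c,u,w)$ with $c\in B'$, put $c_s=c+su$ and $w_s=H(c_s)^{-1}H(c)w$. Then, for $s\ge0$ small, $(c_s,u,w_s)$ is null and $Q(c_s,H(c)w)$ is affine in $s$.*

*Proof.* Take $B'$ and $U$ from Lemma A.3, and shrink $B'$ so that its closure lies in $B$. Lemmas A.1 and A.2(a) give $r>0$ such that, for $c\in B'$ and $|u|,|p|\le r$,
$$u\in K(c),\quad p\in K(c+u)\quad\Longrightarrow\quad u+p\in K(c).\tag{7}$$
Indeed, $c\in O(c+u)\subseteq O(c+u+p)$.

*Step 1: nearby cones.* Let $c',c''\in B'$ be at a small distance $d$. We claim that, for bounded $u'\in C(c')$ and $u''\in C(c'')$,
$$\langle u',u''\rangle_{c'}\ge-O(d).\tag{8}$$
Let $u_0$ be the center of $U$. For a suitable $\lambda=O(d)$, the point $e=c'+\lambda u_0$ satisfies $e-c'\in K(c')$ and $e-c''\in K(c'')$.

For $p\in K(e)$ with $|p|=r$, (7) gives $\langle u',e-c'+p\rangle_{c'}\ge0$. Thus $\langle u',p\rangle_e\ge-O(d)|p|$ for all $p\in K(e)$. By Moreau's decomposition, $u'$ is within $O(d)$ of $C(e)$. The same holds for $u''$. Since $C(e)\subseteq K(e)$, any two vectors of $C(e)$ have a nonnegative inner product. This proves (8).

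*Step 2: self-duality.* If $u\in K(c)$, then $c\in O(c+su)$ for small $s>0$, so
$$u\in C(c+su).\tag{9}$$
For $u,w\in K(c)$, apply (8) at $c+su$ and $c+sw$ and let $s\to0$. This gives $\langle u,w\rangle_c\ge0$. Hence $K(c)\subseteq K(c)^*=C(c)$, and the two cones are equal.

*Step 3: moving a null triple.* Let $(c,u,w)$ be null. By (9), $u\in C(c_s)$. For small $p\in K(c_s)$, (7) gives
$$0\le\langle w,su+p\rangle_c=\langle w,p\rangle_c=\langle w_s,p\rangle_{c_s}.$$
So $w_s\in C(c_s)$. Also $\langle u,w_s\rangle_{c_s}=\langle u,w\rangle_c=0$. Thus $(c_s,u,w_s)$ is null, for a range of $s\ge0$ that is locally uniform in the triple.

*Step 4: moving in two orders.* The motion in Step 3, and the same motion with $u$ and $w$ exchanged, are the flows of the smooth vector fields
$$\mathsf U(c,u,w)=(u,0,-\chi),\qquad \mathsf V(c,u,w)=(w,-\chi,0),\qquad \chi:=H(c)^{-1}\nabla^3W(c)[u,w,\cdot].$$
Start from a null triple. Follow $\mathsf U$ and then $\mathsf V$, each for time $\epsilon$, to reach $(c',u',w')$. Follow them in the opposite order to reach $(c'',u'',w'')$. Both triples are null, and their difference is
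$$\epsilon^2\big(\partial_{\mathsf U}\mathsf V-\partial_{\mathsf V}\mathsf U\big)+O(\epsilon^3).$$
The first component of the bracket is $-\chi+\chi=0$. The second is $-\partial_{\mathsf U}\chi=\ddot w_0$. So $|c'-c''|=O(\epsilon^3)$ and $u'-u''=\epsilon^2\ddot w_0+O(\epsilon^3)$. Using orthogonality within each triple,
$$\langle u',w''\rangle_{c''}=\epsilon^2\langle\ddot w_0,w\rangle_c+O(\epsilon^3),\qquad
\langle u'',w'\rangle_{c'}=-\epsilon^2\langle\ddot w_0,w\rangle_c+O(\epsilon^3).$$
By (8), both are at least $-O(\epsilon^3)$. Therefore
$$0=\langle\ddot w_0,w\rangle_c=\frac{d^2}{ds^2}Q(c_s,H(c)w)\Big|_{s=0}.$$
Apply this at each triple $(c_s,u,w_s)$. Since $H(c_s)w_s$ is constant, the function is affine. ∎

## Appendix B. Proof of Proposition 5.2

Lemma A.4 makes $Q$ affine along short segments. We continue this identity analytically to points where some spending reaches zero, or to infinity. This uses only formulas (1) and (3), so the rule need not be defined there.

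Let $L$ be the set of logarithmic goods. Let $G$ consist of the other goods, except that in case (B) we omit the *square-root goods*, those with $r_j=2$. So $r_j>1$ and $r_j\ne2$ for $j\in G$. Write $u(J)=\sum_{j\in J}u_j$, and put
$$E:=\{u:u_j=0\ \forall j\notin L,\ \ u(L)=0\}.$$
Since $m\ge2$ and some good is not logarithmic, $E$ has codimension at least two.

**Continuing along a line.** Fix $c\in\Omega$ and $u\notin E$, and let $\beta=c+su$. Let $I$ be the maximal open interval around $0$ on which $\beta\ne0$, $\beta_j>0$ for all $j\in G$, and, if $L\ne\emptyset$, $\beta(L)>0$. Equation (1) reads
$$\beta(L)\,y+\sum_{j\notin L}h_j(\beta_jy)=t,\tag{10}$$
where we use $h_j(x)=x^2$ on all of $\mathbb R$ for a square-root good. By the elasticity bound of Section 2.2, (10) defines a positive analytic function $t(s)$ on $I$.

Suppose $\xi\cdot u=0$. The logarithmic goods contribute the affine term $\sum_{j\in L}\beta_j\xi_j^2$ to (3). The rest of $Q(\beta,\xi)$ is
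$$\Psi(s)=\sum_{j\notin L}\frac{yR_j(X_j)\beta_j^2}{X_j}\,\xi_j^2-\frac{yR_f(t)}t(\xi\cdot c)^2.\tag{11}$$
For a square-root good the fraction equals $1/(2y)$. So $\Psi$ is analytic on $I$. If it is affine on a subinterval, it is affine on $I$.

Call a finite endpoint $s_*$ of $I$ *ordinary* if $\beta\ne0$ there and, when $L\ne\emptyset$, also $\beta(L)>0$. At such an endpoint, the set $J$ of goods $j\in G$ with $\beta_j=0$ is nonempty. For $j\in G$, the elasticity of $h_j$ tends to $r_j>1$ at zero. Hence $h_j(x)=x^{r_j+o(1)}$ and $h_j'(x)\to0$. The left side of (10) is still positive at $s_*$, so the implicit function theorem shows that $t$ is positive and $C^1$ up to $s_*$. Consequently,
$$X_j=|s-s_*|^{r_j+o(1)}\qquad(j\in J).\tag{12}$$

**Lemma B.1.** *None of the functions $t$ and $X_k$, $k\in G$, is constant on $I$.*

*Proof.* *Case (A).* Suppose $I$ is unbounded. After reversing $u$ if necessary, $u(L)$ and the $u_j$, $j\in G$, are nonnegative and not all zero. Then $t$ and every $X_k$ are strictly increasing.

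If $I$ is bounded, at least one endpoint $s_*$ is ordinary. Suppose $t$ or $X_k$ is constant. In the latter case $\beta_ky$ is a positive constant, so $k\notin J$ and $t=y^{-1}(\mathrm{const}/\beta_k)$. In either case $t$ extends analytically across $s_*$. By (10), so does $\sum_{j\in J}X_j$. But by (12), this sum vanishes to the non-integer order $\min_{j\in J}r_j$, a contradiction.

*Case (B).* Here $h_j(x)=x^{r_j}$ and $t=y^{r_0}$. If $t$ is constant, strict convexity of the non-logarithmic terms in (10) gives $u_j=0$ for $j\notin L$. Then $u(L)=0$, contrary to $u\notin E$.

If $X_k$ is constant, then $\beta_ky$ is constant while $y$ is not, so $u_k\ne0$. Each $\beta_j$ is then affine in $\beta_k$, and hence $\beta_jy=A_j+B_jy$ for real constants $A_j,B_j$. Thus
$$\sum_j(A_j+B_jy)^{r_j}=y^{r_0}$$
on an interval of values of $y$ where all bases are positive. Both sides continue analytically to the upper half-plane. There the left side is $O(|y|^{\max_jr_j})$ at infinity, while the right side has modulus $|y|^{r_0}$. This is a contradiction. ∎

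**Lemma B.2.** *Suppose $\xi\cdot u=0$ and $\Psi$ is affine.*

*(a) If $\xi\cdot c\ne0$ and $\xi_j\ne0$ for all $j\in G$, then $u_j/c_j$ lies weakly between $0$ and $u(L)/c(L)$ for every $j\in G$. The last ratio is read as $0$ if $L=\emptyset$.*

*(b) In case (B), if $u_j=0$ for all $j\in G$, then $H(c)^{-1}\xi\in E$.*

*Proof.* (a) Suppose $s_*$ is an ordinary endpoint. By (12), the terms of (11) with $j\in J$ are positive and of size $|s-s_*|^{2-r_j+o(1)}$. Their sum is unbounded if some $r_j>2$. Otherwise it tends to zero more slowly than linearly. All other terms are Lipschitz up to $s_*$. This is impossible for an affine $\Psi$, so no endpoint is ordinary.

Also, $\beta$ never vanishes, because $\xi\cdot\beta=\xi\cdot c\ne0$. Thus $I=\mathbb R$ if $L=\emptyset$, and $I=\{s:\beta(L)>0\}$ otherwise. Positivity of $c_j+su_j$ on this set gives the claim.

(b) Here $I$ contains a half-line. Since $u\notin E$, either $\beta(L)$ or the square of some square-root coordinate tends to infinity along it. So $y\to\infty$. Now
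$$\Psi=\sum_{j\notin L}\frac{\xi_j^2c_j^{2-r_j}}{r_j}\,y^{1-r_j}-\frac{(\xi\cdot c)^2}{r_0}\,y^{1-r_0}$$
is affine in $s$ and tends to zero, so it vanishes identically. The exponent $1-r_0$ differs from all the others, so $\xi\cdot c=0$. Then $\xi_j=0$ for all $j\notin L$. By (3), $H(c)^{-1}\xi=(c_j\xi_j)_j\in E$. ∎

Suppose now that a symmetric binary rule exists, and fix $c$ in the ball $B'$ of Lemma A.4.

**Lemma B.3.** *If $(c,u,w)$ is null and $u,w\notin E$, then $G$ and $L$ are nonempty, $w(L)\ne0$, and $w(G)\,w(L)\ge0$. The same holds for $u$.*

*Proof.* For small $s\ge0$, the triple $(c_s,w_s,u)$ is null and $w_s\notin E$. By Lemma A.4, $Q(\cdot,\eta_s)$ is affine on a segment from $c_s$ in direction $w_s$, where
$$\eta_s:=H(c_s)u=\frac d{ds}z(c_s).$$
The coordinates of $\eta_s$ are $\theta_k'(X_k)\dot X_k$, and $\eta_s\cdot c_s=f'(t)\dot t$. By Lemma B.1 and analyticity, $\eta_s\cdot c_s$ and the coordinates in $G$ are nonzero for all small $s>0$.

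Apply Lemma B.2(a) to the line through $c_s$ in direction $w_s$, and let $s\to0$. We find that $w_j/c_j$ lies between $0$ and $w(L)/c(L)$ for every $j\in G$. In particular, $w(G)w(L)\ge0$.

If $w(L)=0$, then $w$ vanishes on $G$. In case (A) this means $w\in E$. In case (B) it gives $u\in E$, by Lemma B.2(b). Both are excluded, so $w(L)\ne0$ and $L\ne\emptyset$. Finally, $G\ne\emptyset$ by hypothesis in case (A), and by Lemma B.2(b) in case (B). The claims for $u$ follow by symmetry. ∎

*Proof of Proposition 5.2.* Angles and projections refer to $\langle\cdot,\cdot\rangle_c$. We choose a plane $\Pi$ orthogonal to $E$, and a connected set $A\subseteq\Pi\setminus\{0\}$ containing two vectors at an obtuse angle.

- If $G$ or $L$ is empty, take any plane orthogonal to $E$, and let $A=\Pi\setminus\{0\}$.
- Otherwise, let $\Pi$ be spanned by $H(c)^{-1}\mathbf 1_G$ and $H(c)^{-1}\mathbf 1_L$. These vectors represent the functionals $x(G)$ and $x(L)$, so they are independent and orthogonal to $E$. By (3), their inner product is $-yR_f(t)\,c(G)\,c(L)/t<0$. Hence the sector $S=\{x\in\Pi:x(G)\ge0,\ x(L)\ge0\}$ is acute, and the sector $A=\{x\in\Pi:x(G)>0>x(L)\}$ is obtuse.

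Let $x\in A$. Since $C(c)$ is self-dual, Moreau's decomposition gives $x=u-w$ for a null triple $(c,u,w)$. Let $\bar u,\bar w$ be the projections of $u,w$ onto $\Pi$. Then $u-\bar u=w-\bar w=:p$, and
$$\langle\bar u,\bar w\rangle_c=-\langle p,p\rangle_c\le0.\tag{13}$$

Suppose $u,w\notin E$. By Lemma B.3, we are in the second case above, and $\bar u,\bar w$ are nonzero vectors of $S\cup-S$. Since $S$ is acute, (13) puts them in opposite sectors. Then $x=\bar u-\bar w\in S\cup-S$, contrary to $x\in A$.

So one of $u,w$ lies in $E$. Its projection onto $\Pi$ is zero, so (13) gives $p=0$, and that vector is itself zero. We have shown that $A\subseteq C(c)\cup-C(c)$. These two closed cones meet only at the origin, and $A$ is connected, so $A$ lies in one of them. But a self-dual cone contains no two vectors at an obtuse angle. This contradiction completes the proof. ∎
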